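\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[]{algorithm2e}

\newcommand{\e}{\epsilon}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Ub}{\bar U}
\newcommand{\Vt}{\tilde V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\an}[1]{\|#1\|_{\pi}}

\begin{document}

\title{Simultaneous diagonalization: convergence of the Jacobi method at nearly optimal noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The cyclic Jacobi method is a standard way to find the orthogonal factors shared by a set of noisy $d\times d$ matrices. We show that, after a polynomial-time spectral initialization, it converges linearly to the global minimizer of its objective as long as the operator norm of the noise is below the joint eigenvalue gap by a polylogarithmic factor in $d$. Up to that factor, no method tolerates more noise. We also determine, up to such a factor, the worst-case tolerance when the method starts from the eigenvectors of one matrix. The limit satisfies Cardoso's perturbation formula with an explicit quadratic remainder, and the results extend to low-rank and asymmetric matrices.
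\end{abstract}

\section{Introduction}

Suppose that we observe symmetric matrices
\begin{align}\label{eq:model}
M_l=U\La_lU^\top+\e R_l,\qquad l=1,\dots,L,
\end{align}
where $U\in\R^{d\times k}$ has orthonormal columns, the $\La_l$ are diagonal, and the $\e R_l$ are noise. The Jacobi method estimates $U$ by sweeping through pairs of coordinates and rotating each pair so as to reduce the off-diagonal entries.

Cardoso \cite{cardoso94} computed the error of the minimizer of this criterion to first order in $\e$. Kuleshov, Chaganty and Liang \cite[Lemma 4]{kcl} connected his formula to the algorithm: if Jacobi starts from the eigenvectors of one matrix and $\e$ is small enough, it converges to a point where the formula applies. Their argument is by compactness. It gives no admissible noise level and no rate, and it needs distinct eigenvalues, which rules out $k<d-1$.

We prove a quantitative version that is nearly optimal. Let $\delta$ be the smallest distance between two joint eigenvalues, and let $\nu=\e\|\sum_lR_l^2\|^{1/2}$. Recovery is impossible at $\nu=\delta/2$. We show that a suitably initialized Jacobi method succeeds whenever
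\[
\nu\le \delta/\mathrm{polylog}(d).
\]
After $s$ sweeps it is within $2^{-s}$ of the global minimizer, whose columns are within $2\nu/\delta$ of the true factors. Neither the threshold nor the rate depends on $L$ or on the norms of the $\La_l$. For the initialization of \cite{kcl}, the threshold is divided by a number $\kappa$ that measures how poorly the chosen matrix separates the factors, and an example shows that this loss is real.

At these noise levels, monotonicity of the objective says little. The objective at the true factors can be of order $d\nu^2$, while mixing two factors completely may cost only about $\delta^2$. Sublevel sets therefore stop confining the iterates once $\nu\gg\delta/\sqrt d$. We instead estimate the effect of a whole sweep in operator norm. This is possible because, in the row-cyclic order, every column meets its partners in increasing order.

We have not optimized the powers of $\log d$, and we do not know whether some power is necessary. Non-orthogonal factors are not treated.

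\section{Background}

\subsection{Notation}

Let $d\ge2$ and $\ell=\log(2d)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

A \emph{family} is a tuple $Z=(Z_1,\dots,Z_L)$ of $d\times d$ matrices. We also view it as one matrix with entries $z_{ij}\in\R^L$. Transposes, and products and commutators with a single matrix, are taken member by member. We put $Z(w)=\sum_lw_lZ_l$ and
\[
\|Z\|_{\rm col}=\Big\|\sum_lZ_l^*Z_l\Big\|^{1/2},\qquad
\|Z\|=\max\big(\|Z\|_{\rm col},\|Z^\top\|_{\rm col}\big).
\]
Thus $\|Z\|_{\rm col}$ is the operator norm of the $Z_l$ stacked vertically. The noise level is $\nu=\|\e R\|$. Under the normalization $\|R_l\|\le1$ of \cite{kcl}, it is at most $\e\sqrt L$.

Extend $U$ to an orthogonal matrix $\Ub$ with columns $u_1,\dots,u_d$, and pad the $\La_l$ with zeros. The diagonal entries $\la_1,\dots,\la_d\in\R^L$ of the family $\La$ are the \emph{weights}, so $\la_i=0$ for $i>k$. Write $\la_{ij}=\la_i-\la_j$. A pair $(i,j)$ is \emph{active} if $i\ne j$ and $\min(i,j)\le k$. We assume that
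\[
\delta=\min_{(i,j)\text{ active}}|\la_{ij}|>0,
\]
since otherwise the factors are not identifiable even without noise.

\subsection{Previous work}

The Jacobi method for several matrices is due to Bunse-Gerstner, Byers and Mehrmann \cite{bbm} and to Cardoso and Souloumiac \cite{cs}. The first of these papers proves local quadratic convergence for commuting pairs. For noisy data, Li, Usevich and Comon \cite{luc,ulc} prove convergence to a stationary point for modified Jacobi methods, and local linear convergence for a gradient-based pivot rule. These results do not give a noise level at which the limit is the global minimizer.

Colombo and Vlassis \cite{cv} give an explicit noise condition, valid up to second-order terms, under which a single-matrix initialization lies in a convex region of a joint triangularization objective. The condition is stated in Frobenius norms and involves the size of the noiseless matrices. In our setting it forces $\nu=O(\delta/\sqrt d)$. He and Kressner \cite{hk} show that diagonalizing a random combination of the $M_l$ leaves a residual proportional to the Frobenius norm of the noise. Their bound needs no gap, but it loses a polynomial factor in $d$ and does not concern Jacobi or the minimizer.

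Several of our tools are borrowed. Following an entry from the moment a rotation makes it vanish is the classical approach to cyclic Jacobi \cite{wilkinson}. The logarithmic norm of triangular truncation was applied to linear Gauss--Seidel iterations by Oswald \cite{oswald}. The Gaussian averaging in Lemma~\ref{lem:mult} is Pisier's method for Riesz transforms, as used in the noncommutative setting in \cite{jmp,gppr}. The norm in Lemma~\ref{lem:arrays} is a projective tensor norm of the kind used for multiple operator integrals \cite{peller}.

\section{Low-rank matrices}

We treat all ranks $1\le k\le d$ together. We describe the sweep first and then two ways to start it.

\subsection{The sweep}

For an orthogonal $V$ with columns $v_j$, and for $m\in\{k,d\}$, let
\[
F_m(V)=\sum_{l=1}^L\Big(\|M_l\|_F^2-\sum_{j\le m}(v_j^\top M_lv_j)^2\Big).
\]
Then $F_d$ is the usual sum of squared off-diagonal entries, and $F_k$ is the least-squares error of fitting \eqref{eq:model} with the factors $v_1,\dots,v_k$. Let $G_{ij}(\theta)$ be the Givens rotation in the plane $(i,j)$.

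\begin{algorithm}[h]
\KwData{symmetric matrices $(M_l)$, rank $k$, $m\in\{k,d\}$, orthogonal $V_0$}
$V\gets V_0$\;
\For{$s=1,2,\dots$}{
 \For{$i=1,\dots,k$}{
  \For{$j=i+1,\dots,d$}{
   Choose $\theta\in[-\pi/4,\pi/4]$ minimizing $F_m(VG_{ij}(\theta))$\;
   $V\gets VG_{ij}(\theta)$\;
  }
 }
 $V_s\gets V$\;
}
\caption{Row-cyclic Jacobi}\label{alg:jacobi}
\end{algorithm}

For $k=d$, Algorithm~\ref{alg:jacobi} is the standard method. For $k<d$ and $m=d$, it is the low-rank method of \cite{kcl} without the sorting step, which our initializations make unnecessary. Taking $m=k$ changes only the angles with $j>k$, and these can be found by solving a quartic equation. A sweep costs $O(Lkd^2)$ operations.

\subsection{Initialization}

The \emph{single-matrix initialization} takes a unit vector $w\in\R^L$. It lets $V_0$ be any orthonormal eigenbasis of $M(w)$ in which the $k$ eigenvalues of largest modulus come first. Its quality depends on
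\[
\kappa=\max_{(i,j)\text{ active}}\frac{|\la_{ij}|}{|\ip w{\la_{ij}}|},\qquad
\nu_w=\|\e R(w)\|\le\nu.
\]
Whenever we use it, we assume $\kappa<\infty$. This holds in particular if $\La(w)$ has distinct eigenvalues.

Algorithm~\ref{alg:init} avoids the dependence on $\kappa$. It first locates the weights, using a random projection \cite{jl} and a penalized form of farthest-point selection \cite{gonzalez}. It then obtains each factor as a lowest eigenvector of
\[
H(z)=\sum_l(M_l-z_lI)^2.
\]
This quadratic form also underlies the vector-wise method of \cite{lly} and the quadratic pseudospectrum of \cite{clv}. Below, $L'$ is the least power of two above $C_0\ell$ for a large absolute constant $C_0$, and $k'=\min(k+1,d)$ is the number of distinct weights. For $B\subseteq\{1,\dots,L'\}$ and $z\in\R^B$, we put
\[
\sigma_B(z)=\min_{|v|=1}\Big(\sum_{a\in B}|(M'_a-z_aI)v|^2\Big)^{1/2},
\]
where the $M'_a$ are the matrices formed in the first step.

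\begin{algorithm}[h]
\KwData{symmetric matrices $(M_l)$, rank $k$}
Draw independent $g_1,\dots,g_{L'}\sim N(0,I_L)$ and let $M'_a=M(g_a)/\sqrt{L'}$\;
Let $\mathcal Z_{\{a\}}$ be the list of eigenvalues of $M'_a$\;
\For{each dyadic interval $B$ with halves $B_1,B_2$, shortest first}{
 Build $\mathcal Z_B$ by picking $k'$ points from $\mathcal Z_{B_1}\times\mathcal Z_{B_2}$: the first minimizes $\sigma_B(z)$, and each later one maximizes $\mathrm{dist}(z,\text{earlier picks})-2\sigma_B(z)$\;
}
For each point of the last list, take a unit vector $v$ attaining $\sigma_B$ there and record $v^\top Mv\in\R^L$\;
If $k<d$, discard the shortest record. Call the remaining records $\hat\la_1,\dots,\hat\la_k$\;
For $j\le k$, let column $j$ of $W$ be a lowest unit eigenvector of $H(\hat\la_j)$\;
Let the other columns be orthonormal eigenvectors for the $d-k$ lowest eigenvalues of $H(0)$\;
Return $V_0=W(W^\top W)^{-1/2}$\;
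\caption{Initialization from the joint spectrum}\label{alg:init}
\end{algorithm}

This procedure needs neither $\nu$ nor $\delta$. It solves $O(d^2\log d)$ symmetric eigenproblems of order $d$, so it runs in polynomial time but is much more expensive than the single-matrix initialization.

\section{Asymmetric matrices}\label{sec:asym}

Let $M_l=U\La_lU'^\top+\e R_l$ be $d_1\times d_2$ matrices, where $U$ and $U'$ each have $k$ orthonormal columns. As in \cite{kcl}, we pass to
$\left(\begin{smallmatrix}0&M_l\\M_l^\top&0\end{smallmatrix}\right)$.
These matrices have the form \eqref{eq:model} in dimension $d_1+d_2$, with the $2k$ factors $(u_j,\pm u'_j)/\sqrt2$ and weights $\pm\la_j$. Their parameters satisfy
\begin{gather*}
\nu=\e\max\Big(\Big\|\sum_lR_l^\top R_l\Big\|,\Big\|\sum_lR_lR_l^\top\Big\|\Big)^{1/2},\\
\delta\ge\min\Big(\min_{i<j\le k}|\la_i\pm\la_j|,\ \min_{j\le k}|\la_j|\Big).
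\end{gather*}
Theorem~\ref{thm:main} below therefore applies. Under its hypotheses, $u_j$ and $u'_j$ are recovered up to sign with error at most $2\sqrt2\,\nu/\delta$.

\section{Examples}

Two examples limit what a convergence theorem can say. The first applies to every method and every set of weights.

\begin{lemma}[Noise of the size of the gap]\label{lem:lower1}
For every $\La$ there are two models with $\nu=\delta/2$ and the same data, such that no $k$ vectors are within $3/8$ of the factors of both, up to order and sign.
\end{lemma}

\begin{proof}
Take an active pair $i<j$ with $|\la_{ij}|=\delta$. Form $M$ from $\Ub\La\Ub^\top$ by replacing $\la_i$ and $\la_j$ with their midpoint. These data do not change when $\Ub$ is replaced by $\Ub G_{ij}(\pi/4)$, and the noise level is $\delta/2$ for both bases. The vector $u_i$ is at distance at least $2\sin(\pi/8)>3/4$ from every signed column of the second basis. \qed
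\end{proof}

The second example concerns the single-matrix initialization. It is known that Jacobi-type methods can stall (see \cite{bbm}). Here a very small perturbation places the initializer at a stalling point.

\begin{lemma}[The factor $\kappa$ is needed]\label{lem:lower2}
For every $\kappa>1$ there are a model and a vector $w$ with this value of $\kappa$, with $d=k=8$ and $\nu\le7\delta/\kappa$, such that Jacobi never leaves the single-matrix initialization. Every column of that initialization is at distance at least $1/\sqrt2$ from every $\pm u_j$.
\end{lemma}

\begin{proof}
Let $U=I$, $\La_l=e_le_l^\top$ for $l\le8$, and $\La_9=\tau\,\mathrm{diag}(1,\dots,8)$ with $\tau>0$. Let $O=I-\frac14\mathbf 1\mathbf 1^\top$, which is a reflection. Put $M_l=\La_l$ for $l\le8$, $M_9=O\La_9O$ and $w=e_9$. Then $\delta=\sqrt{2+\tau^2}$, $\kappa=\delta/\tau$ and $\nu\le7\tau$. Moreover $V_0=O$ up to order and sign.

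Let $A=OMO$ and $p=(a_{ii}-a_{jj})/2$. The rotation $(i,j)$ maximizes $|p\cos2\theta+a_{ij}\sin2\theta|$. The entries of $O$ are $3/4$ on the diagonal and $-1/4$ elsewhere. This gives $\ip p{a_{ij}}=0$ and $|p|^2\ge1/8>3/32=|a_{ij}|^2$, so $\theta=0$ is the only maximizer. The distances in question are at least $\sqrt{2-3/2}$. \qed
\end{proof}

\section{Extension of the convergence analysis}

Our main result matches both examples up to powers of $\ell$. For active pairs, Cardoso's first-order coefficients \cite{cardoso94} are
\[
E_{ij}=\frac{\sum_l(\la_{jl}-\la_{il})\,u_i^\top R_lu_j}{\sum_l(\la_{jl}-\la_{il})^2}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Run Algorithm~\ref{alg:jacobi} with $m\in\{k,d\}$, and assume one of these conditions:
\begin{itemize}
\item[(A)] $V_0$ is the single-matrix initialization and $\nu+\kappa\nu_w\le c\,\delta/\ell^{10}$;
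\item[(B)] $V_0$ is the output of Algorithm~\ref{alg:init} and $\nu\le c\,\delta/\ell^{11}$.
\end{itemize}
Then the following statements hold, always in case (A) and with probability at least $1-1/d$ in case (B).
\begin{enumerate}
\item The iterates converge to an orthogonal matrix $\Vt$, and $\|V_s-\Vt\|\le2^{-s}$.
\item If $m=k$, and in particular if $k=d$, then $\Vt$ is a global minimizer of $F_m$. Every global minimizer has the same first $k$ columns, up to order and sign.
\item Up to order and sign, the first $k$ columns of $\Vt$ satisfy
\begin{align}\label{eq:cardoso}
\Big|\tilde v_j-u_j-\e\sum_{i\ne j}E_{ij}u_i\Big|\le C\ell^6\frac{\nu^2}{\delta^2}
\end{align}
and $|\tilde v_j-u_j|\le2\nu/\delta$.
\end{enumerate}
\end{theorem}

The proof is given in the appendix.

Taking $w$ to be a coordinate vector in (A) and letting $\e\to0$ recovers the orthogonal statement of \cite[Lemma 4]{kcl}. One can also take $w=g/|g|$ with $g$ standard Gaussian. The active differences $\la_{ij}$ lie on at most $k^2$ lines through the origin. A union bound and the tail bound \eqref{eq:tropp} below then give $\kappa\nu_w\le Ck^2\ell^{1/2}\nu$ with probability at least $0.9$. So one random combination suffices when $\nu\le c\,\delta/(k^2\ell^{11})$.

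\begin{thebibliography}{99}
\bibitem{bbm} Bunse-Gerstner, A., Byers, R., Mehrmann, V.: Numerical methods for simultaneous diagonalization. SIAM J. Matrix Anal. Appl. 14 (1993)
\bibitem{cardoso94} Cardoso, J.-F.: Perturbation of joint diagonalizers. Technical report, T\'el\'ecom Paris (1994)
\bibitem{cs} Cardoso, J.-F., Souloumiac, A.: Jacobi angles for simultaneous diagonalization. SIAM J. Matrix Anal. Appl. 17 (1996)
\bibitem{cmps} Caspers, M., Montgomery-Smith, S., Potapov, D., Sukochev, F.: The best constants for operator Lipschitz functions on Schatten classes. J. Funct. Anal. 267 (2014). arXiv:1209.3948
\bibitem{clv} Cerjan, A., Loring, T.A., Vides, F.: Quadratic pseudospectrum for identifying localized states. J. Math. Phys. 64 (2023)
\bibitem{cv} Colombo, N., Vlassis, N.: Approximate joint matrix triangularization. arXiv:1607.00514
\bibitem{gonzalez} Gonzalez, T.F.: Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci. 38 (1985)
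\bibitem{gppr} Gonz\'alez-P\'erez, A., Parcet, J., P\'erez Garc\'ia, J., Ricard, \'E.: Riesz--Schur transforms. arXiv:2411.09324
\bibitem{hk} He, H., Kressner, D.: Randomized joint diagonalization of symmetric matrices. arXiv:2212.07248
\bibitem{jl} Johnson, W.B., Lindenstrauss, J.: Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26 (1984)
\bibitem{jmp} Junge, M., Mei, T., Parcet, J.: Noncommutative Riesz transforms -- dimension free bounds and Fourier multipliers. arXiv:1407.2475
\bibitem{kcl} Kuleshov, V., Chaganty, A., Liang, P.: Simultaneous diagonalization: the asymmetric, low-rank, and noisy settings. arXiv:1501.06318
\bibitem{lly} Li, B., Lu, J., Yu, Z.: Vector-wise joint diagonalization of almost commuting matrices. arXiv:2205.15519
\bibitem{luc} Li, J., Usevich, K., Comon, P.: Globally convergent Jacobi-type algorithms for simultaneous orthogonal symmetric tensor diagonalization. arXiv:1702.03750
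\bibitem{oswald} Oswald, P.: On the convergence rate of SOR: a worst case estimate. Computing 52 (1994)
\bibitem{peller} Peller, V.V.: Multiple operator integrals and higher operator derivatives. J. Funct. Anal. 233 (2006)
\bibitem{tropp} Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12 (2012)
\bibitem{ulc} Usevich, K., Li, J., Comon, P.: Approximate matrix and tensor diagonalization by unitary transformations: convergence of Jacobi-type algorithms. arXiv:1905.12295
\bibitem{wilkinson} Wilkinson, J.H.: Note on the quadratic convergence of the cyclic Jacobi process. Numer. Math. 4 (1962)
\end{thebibliography}

\newpage
\appendix

\section{Extension of the convergence analysis}

\subsection{Notation}

For two families, let $\{Z,Z'\}=\sum_l[Z_l,Z'_l]$. Note that $\{\La,Z\}_{ij}=\ip{\la_{ij}}{z_{ij}}$. We use the following elementary facts without comment.
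\begin{itemize}
\item $\|XZX'\|\le\|X\|\|Z\|\|X'\|$ for matrices $X,X'$, and $\|\sum_lZ_lZ'_l\|\le\|Z\|\|Z'\|$.
\item $\sum_i|z_{ij}|^2\le\|Z\|^2$ for each $j$. Hence $\|Z\|_F^2:=\sum_{i,j}|z_{ij}|^2\le d\|Z\|^2$.
\item A diagonal family has norm $\max_i|z_{ii}|$.
\end{itemize}
Throughout, $g\sim N(0,I_L)$. Jensen's inequality gives $\|Z\|^2\le\Ex\|Z(g)\|^2$. The tail bound for matrix Gaussian series \cite{tropp} states that
\begin{align}\label{eq:tropp}
\Pr\big(\|Z(g)\|>t\|Z\|\big)\le2d\,e^{-t^2/2},
\end{align}
and so $\Ex\|Z(g)\|\le C\ell^{1/2}\|Z\|$. For integers $1\le h,j\le d+1$ we have
\begin{align}\label{eq:tri}
\mathbf 1[h<j]=\int_0^1\omega_t^{h}\,\omega_t^{-j}\,\psi(t)\,dt,\qquad\int_0^1|\psi|\le C\ell,
\end{align}
where $\omega_t=e^{2\pi\sqrt{-1}\,t}$ and $\psi(t)=\sum_{n=1}^d\omega_t^n$ is a Dirichlet kernel.

We need three entrywise maps, the first acting on matrices and the other two on families. On active pairs they are given by
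\[
(\cJ X)_{ij}=\frac{\la_{ij}X_{ij}}{|\la_{ij}|^2},\qquad
(\cK Z)_{ij}=\frac{\ip{\la_{ij}}{z_{ij}}}{|\la_{ij}|^2},\qquad
(\Pi Z)_{ij}=\frac{\la_{ij}\ip{\la_{ij}}{z_{ij}}}{|\la_{ij}|^2},
\]
and all other entries are zero. We have $\Pi Z=\cJ\{\La,Z\}$ and $\Pi[\La,X]=[\La,X]$. The matrix $\cK[\La,X]$ is the restriction of $X$ to the active pairs. What remains of $X$ is \emph{block diagonal}, with $k$ blocks of size one and one block of size $d-k$.

Let $\cD A$ keep the first $m$ diagonal entries of a family $A$ and set all others to zero. If $A=V^\top MV$, then the derivative of $F_m(VG_{ij}(\theta))$ at $\theta=0$ is $\pm4\{\cD A,A\}_{ij}$. Writing $A=\La+N$, we define the scaled gradient
\begin{align}\label{eq:gamma}
\Gamma(A)=\cJ\{\cD A,A\}=\Pi N+\cJ\{\cD N,N\}.
\end{align}
We call $V$ \emph{stationary} if $\Gamma(A)=0$, and we call $\|N\|$ the \emph{residual} of $V$.

\subsection{Outline}

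After bounding the three entrywise maps, we proceed in four steps.
\begin{enumerate}
\item From any point with residual at most $c\delta/\ell^8$, Jacobi converges linearly to a stationary point with small residual.
\item Both initializations produce such a starting point.
\item For $m=k$, a stationary point with small residual is a global minimizer.
\item A stationary point with small residual satisfies \eqref{eq:cardoso}.
\end{enumerate}

\subsection{Bounds for the entrywise maps}

\begin{lemma}[Entrywise maps]\label{lem:mult}
For every matrix $X$ and every family $Z$,
\[
\|\cJ X\|\le\frac{C\ell^{1/2}}\delta\|X\|,\qquad
\|\cK Z\|\le\frac{C\ell}\delta\|Z\|,\qquad
\|\Pi Z\|\le C\ell^{5/2}\|Z\|.
\]
The $Ld\times Ld$ matrix with $(l,l')$ block $(\cJ Z_{l'})_l$ has norm at most $C\ell^{1/2}\|Z\|/\delta$.
\end{lemma}

\begin{proof}
Let $f$ be an odd function with the following property. For all reals $b_1,\dots,b_d$, the matrix $[f(b_i-b_j)]$ is an integral of matrices $[\phi(i)\phi'(j)]$ with $|\phi|,|\phi'|\le1$, against a measure of total variation at most $\beta$. Entrywise multiplication by $[f(b_i-b_j)]$ then increases operator norms by a factor of at most $\beta$. The same is true when it is applied to every block in a row of blocks. Put $\hat f(x)=\Ex[g\,f(\ip gx)]\in\R^L$. We claim that
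\begin{align}\label{eq:pisier}
\big\|[\hat f(\la_{ij})X_{ij}]\big\|\le\beta\|X\|,\qquad
\big\|[\ip{\hat f(\la_{ij})}{z_{ij}}]\big\|\le C\beta\ell^{1/2}\|Z\|.
\end{align}
For a unit vector $u$, let $\xi(g)=[f(\ip g{\la_{ij}})X_{ij}]\,u$. Bessel's inequality gives
\[
\sum_l|\Ex\,g_l\xi(g)|^2\le\Ex|\xi(g)|^2\le\beta^2\|X\|^2.
\]
Applying this to $X$ and to $X^\top$ proves the first bound. Applying it to the block row $(Z_1\ \cdots\ Z_L)$ shows that the matrix with blocks $[\hat f(\la_{ij})_l(Z_{l'})_{ij}]$ has norm at most $\beta\|Z\|$. The matrix in the second bound equals $\Ex[f(\ip g{\la_{ij}})Z(g)_{ij}]$, so its norm is at most $\beta\,\Ex\|Z(g)\|$. This proves \eqref{eq:pisier}.

First take $f=\mathrm{sign}$. Applying \eqref{eq:tri} to the ranks of the $b_i$ gives $\beta\le C\ell$. Also $\hat f(x)=\sqrt{2/\pi}\,x/|x|$ for $x\neq0$. Composing the two maps in \eqref{eq:pisier} yields the bound on $\Pi$.

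Next take $f(u)=\int_0^\tau\sin(tu)\,dt$ with $\tau=\sqrt{2\ell}/\delta$. Then $\beta\le\tau$ and
\[
\hat f(x)=\big(1-e^{-\tau^2|x|^2/2}\big)\,x/|x|^2.
\]
For $|x|\ge\delta$, this differs from $x/|x|^2$ by at most $1/(2d\delta)$. The resulting errors have Frobenius norm at most $\|X\|/\delta$ or $\|Z\|/\delta$. The other three bounds follow. \qed
\end{proof}

\subsection{Convergence of Jacobi from a point with small residual}

We will record the history of every column during a sweep. An \emph{array} $\xi$ assigns a vector $\xi(i,j)$, in $\mathbb C^d$ or in $\mathbb C^L\otimes\mathbb C^d$, to each column $i\le d$ and each time $j\le d+1$. It is \emph{elementary}, with cost $\|W\|$, if
\[
\xi(i,j)=\phi(j)\,We_i
\]
for a matrix $W$ and scalars $|\phi(j)|\le1$. Let $\an\xi$ be the infimum of the total cost over all ways of writing $\xi$ as a finite sum of elementary arrays. This is a norm, and for each fixed $j$ it dominates the operator norm of the matrix with columns $\xi(i,j)$. For $x\in\mathbb C^d$ and $x'=(x'_l)\in\mathbb C^L\otimes\mathbb C^d$, we write $x^\top x'=(x^\top x'_l)_l\in\mathbb C^L$. The pairing $\ip\cdot\cdot$ is extended bilinearly.

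\begin{lemma}[Operations on arrays]\label{lem:arrays}
\begin{itemize}
\item[(a)] Let $Z$ be a matrix, or let $Z$ be a family and $\xi$ be $\mathbb C^d$-valued. The array $\sum_{h<j}z_{hi}\otimes\xi(h,i)$ has norm at most $C\ell\|Z\|\an\xi$.
\item[(b)] For scalars $b_{ih}$, the array $\sum_{h<j}b_{ih}\,\xi(i,h)$ has norm at most $C\ell\an\xi\max_i\sum_h|b_{ih}|$.
\item[(c)] Let $\xi$ be $\mathbb C^d$-valued and $\xi'$ be $\mathbb C^L\otimes\mathbb C^d$-valued. The families
\[
\big[\xi(i,j+1)^\top\xi'(j,i+1)\big]_{ij},\qquad\big[\xi(i,d+1)^\top\xi'(j,d+1)\big]_{ij}
\]
have $\|\cdot\|_{\rm col}$ at most $\an\xi\an{\xi'}$. For every family $Z$, the matrix
\[
\big[\ip{\xi(i,j+1)^\top\xi'(i,j+1)}{z_{ij}}\big]_{ij}
\]
has norm at most $\an\xi\an{\xi'}\|Z\|$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to treat elementary arrays $\xi=\phi(j)We_i$ and $\xi'=\phi'(j)W'e_i$. By \eqref{eq:tri}, the arrays in (a) and (b) have the form $\int\omega_t^{-j}W_te_i\,\psi(t)\,dt$. In (a),
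\[
W_t=\big(I\otimes W\,\mathrm{diag}(\omega_t^h)\big)\,Z\,\mathrm{diag}(\phi(i)),
\]
with $Z$ stacked vertically. In (b), $W_t=W\,\mathrm{diag}\big(\sum_hb_{ih}\omega_t^h\phi(h)\big)$. Both claims follow from $\int|\psi|\le C\ell$.

The members of each family in (c) are the matrices $W^\top W'_l$, multiplied on both sides by diagonal contractions that do not depend on $l$. The last matrix in (c) is $\sum_lD_lZ_l$ times a diagonal contraction, where $D$ is the diagonal family with entries $(We_i)^\top W'e_i$. These entries have length at most $\|W\|\|W'\|$. \qed
\end{proof}

The next lemma is the central estimate. It says that a sweep acts almost linearly, with an error that does not involve $\|\La\|$.

Let $A=\La+N$ be a symmetric family. Apply rotations to it in row-cyclic order, with arbitrary angles $\theta_{ij}=\theta_{ji}\in[-\pi/4,\pi/4]$ that vanish on pairs that are not active. The rotation of the pair $\{i,h\}$ replaces column $i$ by
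\[
\cos\theta_{ih}\cdot(\text{column }i)+S_{hi}\cdot(\text{column }h),
\]
where $S$ is the skew-symmetric matrix of signed sines. Let $Q$ be the product of the rotations, and let $Y=[\La,S]$, which is a symmetric family. Let $\hat G$ be the skew-symmetric matrix whose $(i,j)$ entry is $\{\cD A',A'\}_{ij}$, where $A'$ is the family just after the rotation $\{i,j\}$.

\begin{lemma}[Linearization of a sweep]\label{lem:sweep}
There is an absolute constant $C_1$ with the following property. Suppose that $\|N\|\le b$, that $y:=\|Y\|\le b$, and that $\rho:=C_1\ell^{11/2}b/\delta\le1$. Then $\|Q-I\|\le C\ell^2y/\delta$, and each of the families
\[
Q^\top AQ-A-Y,\qquad\cJ\hat G-\Gamma(A)-Y,\qquad\Gamma(Q^\top AQ)-\Gamma(A)-Y
\]
has norm at most $\rho y$.
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $C_1$, which we take large.

Start from the identity matrix. Let $v(i,j)$ be column $i$ after its rotations with all partners $h<j$, and let $e(i,j)=e_i$. In the row-cyclic order, each column meets its partners in increasing order. Hence the rotation $\{i,h\}$ acts on $v(i,h)$ and $v(h,i)$, and
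\begin{align}\label{eq:rec}
v(i,h+1)=\cos\theta_{ih}\,v(i,h)+S_{hi}\,v(h,i).
\end{align}
Summing over $h<j$ gives $v=e+\cT v$, where
\[
(\cT\xi)(i,j)=\sum_{h<j}\big(S_{hi}\,\xi(h,i)+(\cos\theta_{ih}-1)\,\xi(i,h)\big).
\]
Since $S=\cK Y$, we have $\|S\|\le C\ell y/\delta\le1$. Also $\sum_h(1-\cos\theta_{ih})\le\sum_hS_{hi}^2\le\|S\|^2$. By Lemma~\ref{lem:arrays}(a,b), the map $\cT$ has norm at most $\alpha:=C\ell^2y/\delta\le1/2$. Therefore $\an v\le2$ and $\an{v-e}\le2\alpha$. Taking $j=d+1$ gives the bound on $Q-I$.

Next let $q(i,j)=\big((\La_l-\la_{il}I)v(i,j)\big)_l$. We have
\[
(\La-\la_i)v(h,i)=q(h,i)+\la_{hi}\otimes v(h,i).
\]
Since $q(i,1)=0$ and $y_{hi}=\la_{hi}S_{hi}$, equation \eqref{eq:rec} gives
\[
q(i,j)=(\cT q)(i,j)+\sum_{h<j}y_{hi}\otimes v(h,i).
\]
Put $q_0(i,j)=\sum_{h<j}y_{hi}\otimes e_h$. Lemma~\ref{lem:arrays}(a) yields $\an q\le C\ell y$ and $\an{q-q_0}\le C\alpha\ell y$.

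Now put $r=q+Nv$ and $r_0=q_0+Ne$, so that $r(i,j)=(A-\la_i)v(i,j)$. With $\zeta=\ell^3by/\delta\le y$, the bounds above imply
\begin{align}\label{eq:zeta}
\an{v-e}\an r+\an e\an{r-r_0}\le C\zeta.
\end{align}
Denote by hats the entries of the family just after the rotation $\{i,j\}$. The current columns are always orthonormal, so
\begin{align*}
(Q^\top AQ-\La)_{ij}&=v(i,d+1)^\top r(j,d+1),\\
\hat a_{ij}&=v(i,j+1)^\top r(j,i+1)\qquad(i\ne j),\\
\hat a_{ii}-\la_i&=v(i,j+1)^\top r(i,j+1).
\end{align*}
If $(v,r)$ is replaced by $(e,r_0)$, the right-hand sides become $n_{ij}+y_{ij}$, $n_{ij}+y_{ij}$ and $n_{ii}$. For all $i,j$, let $z'_{ij}$, $z_{ij}$ and $\beta_{ij}$ be the amounts by which the three right-hand sides exceed these values. Each is of the form $(v-e)^\top r+e^\top(r-r_0)$. The families $Z'$ and $Z$ are symmetric, because the left-hand sides are. So Lemma~\ref{lem:arrays}(c) and \eqref{eq:zeta} give
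\[
\|Z'\|\le C\zeta,\qquad\|Z\|\le C\zeta.
\]
They also give $\|B\|\le C\zeta b$ for the matrix $B_{ij}=\mathbf 1[i\le m]\,\ip{\beta_{ij}}{(N+Y+Z)_{ij}}$.

The first family in the statement is $Z'$. For the second, the definitions give
\[
\hat G=\{\La+\cD N,\ N+Y+Z\}+B-B^\top.
\]
Using \eqref{eq:gamma} and $\Pi Y=Y$, we obtain
\[
\cJ\hat G-\Gamma(A)-Y=\Pi Z+\cJ\big(\{\cD N,Y+Z\}+B-B^\top\big).
\]
For the third, with $N'=N+Y+Z'$,
\[
\Gamma(Q^\top AQ)-\Gamma(A)-Y=\Pi Z'+\cJ\big(\{\cD N',N'\}-\{\cD N,N\}\big).
\]
In both displays the argument of $\cJ$ on the right has norm at most $Cby$. By Lemma~\ref{lem:mult}, both families have norm at most $C\ell^{5/2}\zeta+C\ell^{1/2}by/\delta\le\rho y$. \qed
\end{proof}

To apply this to the angles that Jacobi chooses, we need a rough bound on a single angle.

\begin{lemma}[Small angles]\label{lem:angle}
If the current residual is at most $t\le\delta/10$, then the angle chosen at an active pair $(i,j)$ satisfies $|\la_{ij}||\sin\theta|\le3t$. Just after this rotation, $\{\cD A,A\}_{ij}=0$.
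\end{lemma}

\begin{proof}
We compare $\theta$ with the angle $0$. If $j\le m$, then $\theta$ maximizes $|p\cos2\theta+a_{ij}\sin2\theta|$, where $p=(a_{ii}-a_{jj})/2$. Hence $|p|\le|p|\cos2\theta+|a_{ij}||\sin2\theta|$, which gives
\[
|a_{ii}-a_{jj}|\,|\sin\theta|\le2t.
\]
If $j>m$, then $\la_j=0$ and $\theta$ maximizes $|a_{ii}\cos^2\theta+a_{ij}\sin2\theta+a_{jj}\sin^2\theta|$. In the same way,
\[
(|a_{ii}|-|a_{jj}|)\,|\sin\theta|\le2t.
\]
In both cases the coefficient of $|\sin\theta|$ is at least $|\la_{ij}|-2t\ge0.8|\la_{ij}|$, which proves the bound. In particular $|\sin\theta|\le0.3$. So the minimizer is interior, and the derivative vanishes there. \qed
\end{proof}

\begin{lemma}[Linear convergence]\label{lem:conv}
Suppose that $V_0$ has residual at most $\eta\le c\delta/\ell^8$. Then Algorithm~\ref{alg:jacobi} converges to a stationary point $\Vt$ with residual at most $C\ell^{5/2}\eta$, and $\|V_s-\Vt\|\le2^{-s}$.
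\end{lemma}

\begin{proof}
Let $A_s=V_s^\top MV_s$ and $\gamma_s=\|\Gamma(A_s)\|$. By \eqref{eq:gamma} and Lemma~\ref{lem:mult}, we can take $\gamma=C\ell^{5/2}\eta$ with $\gamma\ge\max(\eta,\gamma_0)$. We use Lemma~\ref{lem:sweep} with $b=60\gamma$. For small $c$ we have $\rho\le1/20$ and $b\le\delta/10$. We prove by induction on $s$ that
\begin{align}\label{eq:ind}
\gamma_s\le5^{-s}\gamma,\qquad\|A_s-\La\|\le\gamma+4\gamma\sum_{t<s}5^{-t}\le6\gamma.
\end{align}
This holds for $s=0$. Assume it for $s$, and consider the sweep that starts at $A_s$. We regard each initial segment of this sweep as a full sweep whose remaining angles are zero.

We claim that $\|Y\|\le5\gamma_s$ for every initial segment. This is clear for the empty one. Suppose that it holds just before the rotation $(i,j)$. By Lemma~\ref{lem:sweep}, the current residual is at most $6\gamma+10\gamma=16\gamma$. By Lemma~\ref{lem:angle}, the new entry of $Y$ has length at most $48\gamma$. So the longer segment has $\|Y\|\le53\gamma\le b$, and Lemma~\ref{lem:sweep} applies to it.

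Now $Y$ is supported on the pairs visited so far, and $\hat G$ vanishes on those pairs by Lemma~\ref{lem:angle}. Hence $Y$ is the restriction to the visited pairs of
\[
-\Gamma(A_s)-\big(\cJ\hat G-\Gamma(A_s)-Y\big).
\]
This family has zero diagonal. Restricting it amounts to deleting three rectangular blocks, namely $\{i\}\times(j,d]$, its transpose, and $(i,d]\times(i,d]$. That increases the norm by a factor of at most $4$. Thus $\|Y\|\le4(\gamma_s+\rho\|Y\|)$, which gives $\|Y\|\le5\gamma_s$ and proves the claim.

For the complete sweep we have $\cJ\hat G=0$. Lemma~\ref{lem:sweep} gives $\|\Gamma(A_s)+Y\|\le\rho\|Y\|$, so $\|Y\|\le2\gamma_s$. It also gives
\[
\gamma_{s+1}\le2\rho\|Y\|\le\gamma_s/5,\qquad\|A_{s+1}-A_s\|\le2\|Y\|\le4\gamma_s.
\]
This proves \eqref{eq:ind} for $s+1$.

Finally, throughout this sweep the iterate stays within $C\ell^2\gamma_s/\delta\le5^{-s}/2$ of $V_s$. So the iterates converge at the stated rate, and \eqref{eq:ind} passes to the limit. \qed
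\end{proof}

\subsection{Both initializations have small residual}

In this subsection we relabel the $k$ factors when necessary. We use the following theorem of Caspers, Montgomery-Smith, Potapov and Sukochev \cite{cmps}. If $A$ is self-adjoint, $f:\R\to\R$ is Lipschitz and $1<p<\infty$, then in the Schatten $p$-norm
\[
\|[f(A),X]\|_p\le C\frac{p^2}{p-1}\,\mathrm{Lip}(f)\,\|[A,X]\|_p.
\]
For $d\times d$ matrices, the choice $p=\max(2,\ell)$ gives
\begin{align}\label{eq:lip}
\|[f(A),X]\|\le C\ell\,\mathrm{Lip}(f)\,\|[A,X]\|.
\end{align}
From now on we write $R'=\e\Ub^\top R\Ub$, so that $\|R'\|=\nu$.

\begin{lemma}[Starting from one matrix]\label{lem:single}
If $2\kappa\nu_w<\delta$, then the single-matrix initialization has residual at most $\nu+C\ell^{3/2}\kappa\nu_w$.
\end{lemma}

\begin{proof}
By Weyl's inequality, the eigenvalues of $M(w)$ can be matched to the numbers $\ip w{\la_j}$ with error at most $\nu_w$. If $k<d$, then $|\ip w{\la_j}|\ge\delta/\kappa>2\nu_w$ for $j\le k$, so these indices are matched to the $k$ eigenvalues of largest modulus. We may therefore assume that column $j$ of $V_0$ is matched to $\la_j$. The eigenvalue equation then shows that $Q=\Ub^\top V_0$ satisfies $\|[\La(w),Q]\|\le2\nu_w$.

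For each $g$, piecewise linear interpolation gives a function $f_g$ with $\La(g)=f_g(\La(w))$ and
\[
\mathrm{Lip}(f_g)\le\kappa\max_{(i,j)\text{ active}}|\ip g{\la_{ij}}|/|\la_{ij}|.
\]
The maximum runs over at most $d^2$ standard Gaussians, so its mean square is at most $C\ell$. By \eqref{eq:lip},
\[
\|[\La,Q]\|^2\le\Ex\|[\La(g),Q]\|^2\le C\ell^3\kappa^2\nu_w^2.
\]
It remains to note that $V_0^\top MV_0-\La=Q^\top[\La,Q]+Q^\top R'Q$. \qed
\end{proof}

The next two lemmas treat the two halves of Algorithm~\ref{alg:init}.

\begin{lemma}[Locating the weights]\label{lem:weights}
If $\nu\le c\delta/\ell^9$, then with probability at least $1-1/d$ we have $|\hat\la_j-\la_j|\le2\nu$ for all $j\le k$.
\end{lemma}

\begin{proof}
The family $M'$ has weights $\la'_i=(\ip{g_a}{\la_i})_a/\sqrt{L'}$. By the chi-squared tail bound and \eqref{eq:tropp}, the following hold together with probability at least $1-1/d$:
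\[
|\la'_i-\la'_j|\ge|\la_{ij}|/2\ \text{ for all }i,j,\qquad
\|\e R(g_a)\|\le\nu':=C\ell^{1/2}\nu\ \text{ for all }a.
\]
We work on this event. The noise in every subfamily of $M'$ then has norm at most $\nu'$. Call the restrictions of the $\la'_i$ to $B$ the \emph{targets} of $B$. There are at most $k'$ of them. Without noise, $\sigma_B(z)$ would be the distance from $z$ to the nearest target. With noise, it differs from that distance by at most $\nu'$.

Say that $\mathcal Z_B$ has radius $r$ if every target is within $r$ of it. By Weyl's inequality, the initial lists have radius $2\nu'$. We show that if $\mathcal Z_{B_1}$ and $\mathcal Z_{B_2}$ have radius $r\ge2\nu'$, then $\mathcal Z_B$ has radius $16r$.

Every target is within $\sqrt2r$ of a candidate in $\mathcal Z_{B_1}\times\mathcal Z_{B_2}$. Put $r'=3\sqrt2r+4\nu'\le8r$. The first pick is within $\sqrt2r+2\nu'\le r'$ of a target. Before a later pick, let $t$ be the largest distance from a target to the earlier picks. A candidate near the farthest target has score at least $t-3\sqrt2r-2\nu'$. Let $z$ be the point picked, let $x$ be its nearest target, and let $t_x\le t$ be the distance from $x$ to the earlier picks. The score of $z$ is at most $t_x-|z-x|+2\nu'$. Therefore
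\[
t_x-|z-x|\ge t-r'.
\]
It follows that $|z-x|\le r'$, and that $t_x>r'$ if $t>2r'$. So as long as $t>2r'$, each pick brings a new target within $r'$ of the list. After $k'$ picks, the list has radius $2r'\le16r$.

The last list thus has radius $r=2\nu'L'^4\le C\ell^{9/2}\nu<\delta/4$. It has $k'$ points, and its $k'$ targets are at least $\delta/2$ apart. So the points and the targets are matched bijectively within distance $r$. Let $v$ attain $\sigma_B$ at the point matched to $\la'_j$, and put $x=\Ub^\top v$. Then
\[
\Big(\sum_ix_i^2|\la'_i-\la'_j|^2\Big)^{1/2}\le2(r+\nu')\le3r,
\]
and hence $\sum_ix_i^2|\la_{ij}|^2\le36r^2$. Each $|\la_{ij}|$ is either zero or at least $\delta$, so
\[
|v^\top Mv-\la_j|\le\nu+\sum_ix_i^2|\la_{ij}|\le\nu+36r^2/\delta\le2\nu.
\]
If $k<d$, the shortest record is the one that belongs to the zero weight. \qed
\end{proof}

The columns of $W$ come from different eigenproblems. We must still bound their joint error in operator norm.

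\begin{lemma}[From weights to a basis]\label{lem:basis}
If $\nu\le c\delta/\ell^{7/2}$ and $|\hat\la_j-\la_j|\le2\nu$ for all $j\le k$, then $W$ is invertible and the output of Algorithm~\ref{alg:init} has residual at most $C\ell^{5/2}\nu$.
\end{lemma}

\begin{proof}
We may assume $\Ub=I$, so that $M=\La+R'$. Put $\hat\la_j=0$ for $j>k$, and let $\La+\Theta$ be the diagonal family with entries $\hat\la_j$. Then $\|\Theta\|\le2\nu$. Define
\[
T=MW-W(\La+\Theta)=[\La,W]+R'W-W\Theta.
\]
The eigenvalue equations for the columns of $W$ read
\[
\sum_l\big(M_lT_l-T_l(\La_l+\Theta_l)\big)=W\Sigma,
\]
where $\Sigma$ is the diagonal matrix of eigenvalues. We have $\|\Sigma\|\le9\nu^2$ by the min-max principle: test $H(\hat\la_j)$ on $e_j$, and test $H(0)$ on the span of $e_{k+1},\dots,e_d$. It follows that
\[
\|\{\La,T\}\|\le9\nu^2\|W\|+3\nu\|T\|.
\]
Let $t=\|[\La,W]\|$, so that $\|T\|\le t+3\nu\|W\|$. Applying $\Pi$ to the definition of $T$ gives
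\[
[\La,W]=\cJ\{\La,T\}-\Pi(R'W-W\Theta).
\]
By Lemma~\ref{lem:mult},
\[
t\le C\ell^{1/2}(\nu/\delta)\,(t+\nu\|W\|)+C\ell^{5/2}\nu\|W\|,
\]
and therefore $t\le C\ell^{5/2}\nu\|W\|$.

The active part $X=\cK[\La,W]$ of $W$ has norm at most $C\ell t/\delta\le\|W\|/20$. Within each of the blocks, the columns of $W$ are orthonormal. So the singular values of the block diagonal matrix $W-X$ lie in $[1-\|X\|,1]$. This gives first $\|W\|\le2$, then $\|X\|\le1/10$, and then $\|W^\top W-I\|\le1/2$.

The Leibniz rule gives $\|[\La,W^\top W]\|\le4t$ and $\|[\La,(W^\top W-I)^n]\|\le n2^{1-n}\cdot4t$. Summing the binomial series for $(W^\top W)^{-1/2}$, we get $\|[\La,V_0]\|\le Ct$. The residual is at most $\|[\La,V_0]\|+\nu$. \qed
\end{proof}

\subsection{The limit is a global minimizer}

Every competing fit is a commuting family. The commutation relations show that its distance from our fit enters the cross term only quadratically.

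\begin{lemma}[Global optimality]\label{lem:global}
Let $m=k$, and let $\Vt$ be stationary with residual $n\le c\delta/\ell^{1/2}$. Then $\Vt$ minimizes $F_k$, and every minimizer has the same first $k$ columns up to order and sign.
\end{lemma}

\begin{proof}
Put $A=\Vt^\top M\Vt$, $D=\cD A$ and $B=A-D$, so that $\|B\|\le2n$. Let $\mu_i$ be the diagonal entries of $D$, and let $\mu_{ij}=\mu_i-\mu_j$. Then $\mu_i=0$ for $i>k$. On active pairs we have $|\mu_{ij}|\ge\delta/2$ and, by stationarity, $\ip{\mu_{ij}}{b_{ij}}=0$.

For any orthogonal $O$, let $T=O\,\cD(O^\top AO)\,O^\top$ and $\Delta=T-D$. Then
\begin{align}\label{eq:diff}
F_k(\Vt O)-F_k(\Vt)=\|A-T\|_F^2-\|B\|_F^2=\|\Delta\|_F^2-2\sum_{i,j}\ip{b_{ij}}{\Delta_{ij}}.
\end{align}
The terms with $i=j\le k$ vanish. We bound the active terms and the terms with $i,j>k$ separately.

The members of $T$ commute, and so do those of $D$. Hence
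\[
[D_l,\Delta_{l'}]-[D_{l'},\Delta_l]=-[\Delta_l,\Delta_{l'}].
\]
Let $K_{ll'}$ be the skew-symmetric matrix with entries $(\mu_{ij})_l(b_{ij})_{l'}/|\mu_{ij}|^2$ on active pairs and zero elsewhere. Take the Frobenius inner product of the last identity with $K_{ll'}$, and sum over $l$ and $l'$. The second commutator contributes nothing, because $\ip{\mu_{ij}}{b_{ij}}=0$. We obtain
\[
\sum_{(i,j)\text{ active}}\ip{b_{ij}}{\Delta_{ij}}=-2\sum_{l,l'}\mathrm{tr}(\Delta_lK_{ll'}\Delta_{l'}).
\]
The last part of Lemma~\ref{lem:mult}, applied with the weights $\mu_i$, bounds the norm of the block matrix $(K_{ll'})$. So this sum is at most $C\ell^{1/2}(n/\delta)\|\Delta\|_F^2$ in absolute value.

If $k<d$, let $P$ be the projection onto the last $d-k$ coordinates, and let $P'=OPO^\top$. Since $TP'=0$,
\[
\|\Delta\|_F\ge\|DP'\|_F\ge\tfrac\delta2\|(I-P)P'\|_F=\tfrac\delta2\|(I-P')P\|_F,
\]
where the equality holds because $P$ and $P'$ have the same rank. Since also $PD=0$, we have $P\Delta P=P\Delta(I-P')P$. By the Cauchy--Schwarz inequality,
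\[
\Big|\sum_{i,j>k}\ip{b_{ij}}{\Delta_{ij}}\Big|\le\|\Delta\|_F\,\|B\|\,\|(I-P')P\|_F\le\frac{4n}\delta\|\Delta\|_F^2.
\]

For small $c$, the difference \eqref{eq:diff} is therefore at least $\|\Delta\|_F^2/2$. If it is zero, then $T=D$. In that case the columns of $O$ are common eigenvectors of $D$, and the last $d-k$ of them have weight zero. Since $\mu_{ij}\ne0$ on active pairs, the first $k$ are $\pm e_1,\dots,\pm e_k$ in some order. \qed
\end{proof}

\subsection{Cardoso's formula holds at the limit}

The last lemma shows that the residual of the limit is controlled by $\nu$ alone, whatever the starting point. The expansion follows from this.

\begin{lemma}[Expansion with remainder]\label{lem:expansion}
Let $\Vt$ be stationary with residual $n$, where $n+\nu\le c\delta/\ell^{7/2}$. Then, up to the signs of its columns, $\Vt$ satisfies \eqref{eq:cardoso} for all $j\le k$.
\end{lemma}

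\begin{proof}
Let $Q=\Ub^\top\Vt$ and $N=\Vt^\top M\Vt-\La$. Then $[\La,Q]=QN-R'Q$. So the active part $X=\cK[\La,Q]$ of $Q$ satisfies
\[
\|X\|\le C\ell(n+\nu)/\delta,\qquad|Xe_j|\le(n+\nu)/\delta.
\]
We are free to multiply $\Ub$ on the right by a block diagonal orthogonal matrix, since for $j\le k$ this changes $u_j+\e\sum_iE_{ij}u_i$ by at most a sign. By the polar decomposition, we can thus make $Q-X$ positive semidefinite. Its singular values are within $\|X\|$ of $1$, so $\|Q-I\|\le2\|X\|$. Consequently
\begin{align}\label{eq:lin}
[\La,Q]=N-R'+Z,\qquad\|Z\|\le C\ell(n+\nu)^2/\delta.
\end{align}
The left-hand side is fixed by $\Pi$, and therefore $N=\Pi N+(\mathrm{id}-\Pi)(R'-Z)$. Stationarity gives $\Pi N=-\cJ\{\cD N,N\}$. By Lemma~\ref{lem:mult},
\[
n\le C\ell^{5/2}\nu+C\ell^{7/2}(n+\nu)^2/\delta.
\]
For small $c$, this implies $n\le C\ell^{5/2}\nu$.

Applying $\cK$ to \eqref{eq:lin} gives $X=\e E+\cK N+\cK Z$, where $E$ is extended by zero. Stationarity implies $|\ip{\la_{ij}}{n_{ij}}|\le2n|n_{ij}|$ on active pairs, so the columns of $\cK N$ have length at most $2n^2/\delta^2$. The columns of $\cK Z$ have length at most $\|Z\|/\delta$. Finally, for $j\le k$,
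\[
0\le1-Q_{jj}\le1-Q_{jj}^2=|Xe_j|^2\le(n+\nu)^2/\delta^2.
\]
Each of these three errors is at most $C\ell^6\nu^2/\delta^2$. Multiplying $Qe_j=Q_{jj}e_j+Xe_j$ by $\Ub$ gives \eqref{eq:cardoso}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
In case (A), Lemma~\ref{lem:single} bounds the residual of $V_0$ by $\nu+C\ell^{3/2}\kappa\nu_w$. In case (B), Lemmas~\ref{lem:weights} and~\ref{lem:basis} bound it by $C\ell^{5/2}\nu$ with probability at least $1-1/d$. In both cases it is at most $Cc\,\delta/\ell^8$, where $c$ is the constant of the theorem.

For small $c$, Lemma~\ref{lem:conv} gives statement 1 and shows that $\Vt$ is stationary with residual at most $Cc\,\delta/\ell^{11/2}$. Lemma~\ref{lem:global} then gives statement 2, and Lemma~\ref{lem:expansion} gives \eqref{eq:cardoso}. The first-order term in \eqref{eq:cardoso} has length $|(\cK R')e_j|\le\nu/\delta$, and the remainder is also at most $\nu/\delta$. This completes statement 3. \qed
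\end{proof}

\end{document}
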